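# Capacity Dependent Bid Prices on Multi-Stop Networks with Thin Connecting Traffic: Convergence Rates and a Sharp Square Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study network revenue management with many flight legs and bounded capacities. Requests are independent over time and involve at most $L$ legs. Fares and the cumulative peak load per leg are bounded, and any two legs share at most $\delta$ expected requests. We show that exchanging a minimum and a maximum in the leg based relaxation gives the optimal revenue, and that capacity dependent bid prices with randomized tie breaking attain it. Both statements hold up to an error per leg of order $\delta^{1/(2\lfloor L/2\rfloor)}$, times a power of $\log(1/\delta)$, whatever the size and shape of the network. For itineraries with at most two stops, the exponent is $1/2$ and is best possible. The relaxation itself can stay 11% above the optimal revenue as $\delta\to0$. With the exponent $1/(2L-2)$, the guarantee holds for arbitrary finite action sets and transitions on the legs of a request.

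## 1 Introduction

An airline that sells connecting itineraries should, in principle, consult the remaining capacity of every flight before it accepts a request. A common substitute is to solve one small dynamic program per flight leg and add up the resulting values of a seat. The leg based relaxation in Section 4 of the source paper is a method of this kind, and it performs well in experiments. This raises the question of when a sum of single leg value functions can replace the value function of the network, and at what cost.

We answer this question for networks in which capacities and loads stay bounded and the connecting traffic of each leg is spread over many other legs. The demand on a leg does not average out in this regime, and no symmetry reduces the dimension of the problem. We nevertheless show that capacity dependent bid prices compete with the optimal policy, which observes the whole network. The loss per leg is at most a power of the largest expected demand that two legs share, for any fixed itinerary length. With at most two stops, the worst case loss is the square root of the shared demand, up to logarithmic factors. With a smaller exponent, the guarantee also covers customer choice, pricing from a finite menu and group bookings.

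The analysis also shows what the leg based relaxation misses. That relaxation is the min-max value of a certain function, whereas the optimal revenue approaches the max-min value of the same function. The two can differ by a constant factor.

The results are structural. We do not give an efficient algorithm for the max-min problem, and our constants grow exponentially with the load. Section 2 states the main result and constructs the bid prices. Section 3 bounds the optimal revenue, and Section 4 gives lower bounds on the loss. Earlier work is discussed in the section where it is relevant.

## 2 A Max-Min Decomposition for the Multiple Leg Problem

There are $m$ legs. Leg $i$ has a state $x_i$ in a finite set $\mathcal S_i$, with initial value $c_i$. At most one request arrives in each period $t=1,\dots,\tau$, independently across periods. It has type $j$, from a finite set, with probability $p_{jt}$. Type $j$ involves a nonempty set $A_j$ of at most $L$ legs, where $L\ge2$.

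After seeing the type, we choose an action $a$ from a finite nonempty set. The action earns expected revenue $r_{jt}(x,a)\in[-1,1]$ and moves the legs in $A_j$ to random new states $x_i'$. The available actions, the revenue and the law of the new states depend on $x$ only through the legs in $A_j$. We let $V$ be the optimal total expected revenue.

In the *basic problem*, $x_i$ is the remaining capacity. A request can be rejected, or accepted if $x_i\ge1$ for all $i\in A_j$. Acceptance earns $r_j\in[0,1]$ and uses one seat on each of these legs. This is the multiple leg problem of the source paper with single seat requests.

Let $q_{it}=\sum_{j:\,i\in A_j}p_{jt}$ and $q_t=\max_i q_{it}$. We assume that, for some $M\ge1$ and $0<\delta\le1/3$,

$$|\mathcal S_i|\le M,\qquad \sum_t q_t\le M,\qquad \sum_t\sum_{j:\,i,k\in A_j}p_{jt}\le\delta\quad\text{for all } i\ne k. \tag{1}$$

For example, take three banks of $n$ flights with bounded capacities, stationary arrivals, and $O(n^{-2})$ expected requests for each two stop itinerary. Then (1) holds with $M=O(1)$ and $\delta=O(1/n)$, whatever the fares. Throughout, $C$ denotes constants that depend only on $L$ and $M$.

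Talluri and van Ryzin (1998) show that bid prices are asymptotically optimal as capacities and demands grow on a fixed network. In that regime, re-solving gives bounded loss (Bumpensanti and Wang 2020, Vera and Banerjee 2021). For small capacities, Ma, Rusmevichientong, Sumida and Topaloglu (2020) obtain the factor $1/(1+L)$, and Ma, MacRury and Nuti (2024) obtain constant factors for matching with vanishing edge probabilities.

Condition (1) is a form of the diverse routing regime for loss networks; see Kelly (1991). Cecchin (2021) proves a square root rate for finite state mean field control with exchangeable agents. The closest results without exchangeability that we know of are those of Jackson and Lacker (2023) and Devey (2025), which concern diffusions under convexity assumptions. We assume neither exchangeability nor convexity.

### 2.1 Separable Approximations

A *table* $v$ is a collection of functions $v_{it}:\mathcal S_i\to\mathbb R$ with $v_{i,\tau+1}=0$. Define

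$$h_{jt}(x\,|\,v)=\max_a\Big\{r_{jt}(x,a)+\sum_{i\in A_j}\big(\mathbb E\,v_{i,t+1}(x_i')-v_{i,t+1}(x_i)\big)\Big\}. \tag{2}$$

A policy is *local* if its action probabilities depend only on $j$, $t$ and the states of the legs in $A_j$. A local policy is a *bid price policy* for $v$ if it uses only maximizers in (2). In the basic problem, such a policy accepts a feasible request if $r_j$ exceeds $\sum_{i\in A_j}[v_{i,t+1}(x_i)-v_{i,t+1}(x_i-1)]$ and rejects it if $r_j$ is smaller. It may randomize at equality.

Let $\mu=\{\mu_{it}\}$ be any collection of distributions on the sets $\mathcal S_i$, and write $\mu_t=\bigotimes_i\mu_{it}$. Define

$$F(\mu,v)=\sum_i v_{i1}(c_i)+\sum_t\mathbb E_{x\sim\mu_t}\Big\{\sum_j p_{jt}h_{jt}(x\,|\,v)-\sum_i\big[v_{it}(x_i)-v_{i,t+1}(x_i)\big]\Big\},$$

$$\tilde V=\inf_v\max_\mu F(\mu,v),\qquad\qquad U=\max_\mu\inf_v F(\mu,v).$$

In $\tilde V$, the maximum picks the largest Bellman residual in each period. Adding constants to the functions $v_{it}$ leaves $F$ unchanged and can make these largest residuals zero. Thus $\tilde V$ is the value of the approximate linear program with separable value functions. For the basic problem, Kunnumkal and Talluri (2016) and Vossen and Zhang (2015) show that this value equals the best bound from the leg based relaxation (Topaloglu 2009). Our main result concerns the other order of optimization.

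**Proposition 1.** *Assume (1). There is a bid price policy whose expected revenue $V^{\rm bp}$ satisfies*

$$U-Cm\delta\;\le\;V^{\rm bp}\;\le\;V\;\le\;U+Cm\,\delta^{\beta}\log^C(1/\delta),$$

*where $\beta=1/(2L-2)$ in general and $\beta=1/(2\lfloor L/2\rfloor)$ for the basic problem.*

The relative loss therefore vanishes with $\delta$ whenever the optimal revenue per leg stays bounded away from zero. We prove the first inequality in this section and the last one in Section 3.

### 2.2 Reduced Load Program

The *flow* $\nu$ of a local policy $u$ is defined by treating the legs as independent at the start of every period. The distribution $\nu_{i1}$ is the point mass at $c_i$. Given $\nu_t$, draw the states from this product distribution, run one period under $u$, and let $\nu_{i,t+1}$ be the law of the new state of leg $i$.

Let $\Pi(u)$ be the sum of the expected revenues in these $\tau$ experiments. By (2), for any table $v$, the revenue in experiment $t$ is at most

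$$\mathbb E_{\nu_t}\sum_jp_{jt}h_{jt}(x\,|\,v)-\sum_i\big(\mathbb E_{\nu_{i,t+1}}v_{i,t+1}-\mathbb E_{\nu_{it}}v_{i,t+1}\big).$$

Summing by parts over $t$ gives

$$\Pi(u)\le F(\nu,v),\quad\text{with equality if $u$ is a bid price policy for $v$.} \tag{3}$$

The next lemma compares an arbitrary $\mu$, which need not obey any dynamics, with a flow.

**Lemma 1.** *For every $\mu$, there are a table $v$ and a bid price policy $u$ for $v$, with flow $\nu$, such that $F(\mu,v)=\Pi(u)$ and*

$$v_{it}(x_i)=v_{i,t+1}(x_i)+\int_0^1\sum_{j:\,i\in A_j}p_{jt}\,\mathbb E^\lambda_{-i}\,h_{jt}(x\,|\,v)\,d\lambda. \tag{4}$$

*Here $\mathbb E^\lambda_{-i}$ holds $x_i$ fixed and draws the other states independently from $\pi^\lambda_{kt}=\lambda\mu_{kt}+(1-\lambda)\nu_{kt}$.*

*Proof.* The local policies form a product of simplices. A local policy determines its flow, and then (4) determines a table by backward recursion. Both maps are continuous. The bid price policies for a table form a nonempty convex set, and this correspondence has a closed graph. Kakutani's theorem gives a policy $u$ that is a bid price policy for its own table $v$.

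Since $F$ is affine in each $\mu_{it}$ separately,

$$\frac{d}{d\lambda}F(\pi^\lambda,v)=\sum_{t,i,x_i}(\mu_{it}-\nu_{it})(x_i)\Big\{\sum_{j:\,i\in A_j}p_{jt}\mathbb E^\lambda_{-i}h_{jt}(x\,|\,v)-v_{it}(x_i)+v_{i,t+1}(x_i)\Big\}.$$

By (4), this integrates to zero over $[0,1]$. Hence $F(\mu,v)=F(\nu,v)$, which equals $\Pi(u)$ by (3). ∎

Let $u^*$ maximize $\Pi$, with flow $\nu^*$. Lemma 1 gives $U\le\Pi(u^*)$, and (3) gives $\inf_vF(\nu^*,v)\ge\Pi(u^*)$. Therefore

$$U=\max_u\Pi(u). \tag{5}$$

Applying Lemma 1 to $\mu=\nu^*$ gives a bid price policy with $\Pi(u)=F(\nu^*,v)\ge U$. This is the policy in Proposition 1.

### 2.3 Revenue of a Local Policy

We now compare $\Pi$ with the true revenue. The proof uses the backward interaction graphs of Graham and Méléard (1993).

**Lemma 2.** *Under (1), the expected revenue of every local policy $u$ is within $Cm\delta$ of $\Pi(u)$.*

*Proof.* Let $X_{it}$ be the true states under $u$. Let $\epsilon_{jt}$ be the total variation distance between the law of $(X_{it})_{i\in A_j}$ and the product of its marginals. We first show that

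$$\sum_{t,j}p_{jt}\epsilon_{jt}\le Cm\delta. \tag{6}$$

Attach to each period a random seed that generates the action and the transition. Start from $S^i=\{i\}$ and scan the periods $s=t-1,\dots,1$. If the request in period $s$ involves a leg of $S^i$, call it a *hit*, record its type and seed, and add its legs to $S^i$. These records determine $X_{it}$.

Let $P_{ik}$ be the probability that $k$ eventually belongs to $S^i$ when $t=\tau+1$. It bounds the corresponding probability for every $t$. The event occurs exactly when the forward scan started from $\{k\}$ reaches $i$. In period $s$, the expected size of the forward set grows by a factor of at most $1+Lq_s$. Hence $\sum_iP_{ik}\le e^{LM}$.

Compare the scans for $i\in A_j$ run on one arrival sequence with the same scans run on independent sequences. Given the current sets, the two laws of the records for period $s$ have the same marginals. The measure of the outcomes in which only scan $i$ has a hit is its marginal measure, less the part in which another scan also has a hit. The distance between the two laws is therefore at most twice the sum, over ordered pairs of scans and over both laws, of the probability that both scans have a hit. This is at most

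$$2\sum_{i\ne i'\in A_j}\ \sum_{k\in S^i,\,k'\in S^{i'}}o_{kk's},\qquad\text{where } o_{kk's}=q_{ks}q_{k's}+\sum_{j':\,k,k'\in A_{j'}}p_{j's}.$$

Couple the scans one period at a time and take expectations under the independent version. This gives

$$\epsilon_{jt}\le2\sum_{i\ne i'\in A_j}\ \sum_{k,k',s}P_{ik}P_{i'k'}\,o_{kk's}.$$

We have $\sum_{k,k',s}o_{kk's}\le2LMm$. Multiplying by $p_{jt}$, summing and using the last condition in (1) proves (6).

Let $\Delta_t$ be the sum over $i$ of the total variation distances between the law of $X_{it}$ and $\nu_{it}$. A leg moves only when a request involves it, so

$$\Delta_{t+1}\le(1+2Lq_t)\Delta_t+2L\sum_jp_{jt}\epsilon_{jt}.$$

Since $\Delta_1=0$, (1) and (6) give $\Delta_t\le Cm\delta$. The two revenues differ by at most $2\sum_t(q_t\Delta_t+\sum_jp_{jt}\epsilon_{jt})\le Cm\delta$. ∎

## 3 An Upper Bound on the Optimal Revenue

Lemma 2 does not apply to the optimal policy, which can correlate the legs on purpose. We instead apply Lemma 1 to each sample path of that policy. This produces a martingale term, as in information relaxation bounds (Brown, Smith and Sun 2010). Because the table now depends on the whole path, the term no longer has mean zero. We control it by showing that (4) generates few essentially different tables. Chatterjee and Dembo (2016) and Eldan (2018) use a similar low complexity principle for static mean field approximations.

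Let $\kappa=\lceil4M+2\log(2/\delta)\rceil$. We write $a\lesssim b$ for $a\le C\kappa^Cb$.

Suppose that $N$ counts events that occur in period $t$ with conditional probability at most $q_t$. Then $\mathbb Ee^N\le e^{2M}$, so

$$\mathbb E\{(N+1)\mathbf 1(N\ge\kappa)\}\le2e^{2M-\kappa/2}\le\delta. \tag{7}$$

Let $B=e^{2LM}$. Call a table *regular* if $|v_{it}|\le B$ and $|v_{it}-v_{i,t+1}|\le Bq_t$ everywhere. Solutions of (4) are regular. Indeed, if $b_t=1+2L\max_i\|v_{it}\|_\infty$, then $|h_{jt}|\le b_{t+1}$ and $b_t\le(1+2Lq_t)b_{t+1}$.

### 3.1 Sample Path Bound

Group the periods into consecutive *blocks* according to the value of $\lfloor\sum_{s\le t}q_s/\delta\rfloor$. There are at most $M/\delta+1$ blocks. Within a block, the values $q_t$ after the first period sum to less than $\delta$.

A *scenario* $\theta$ gives each leg $k$ a sequence of pairs $\theta_{kt}=(y_{kt},w_{kt})\in\mathcal S_k\times[-B,B]^{\mathcal S_k}$ with three properties:

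- the sequence is constant on blocks;
- $y_{kt}$ changes at most $\kappa$ times;
- $\sum_t\|w_{k,t+1}-w_{kt}\|_\infty\le BM$.

The number $h_{jt}(x\,|\,v)$ is a function of the pairs $(x_k,v_{k,t+1})$ for $k\in A_j$. It is 2-Lipschitz, in the maximum norm, in each vector $v_{k,t+1}$. Viewing it in this way, define

$$g^\theta_{it}(x_i,w)=\sum_{j:\,i\in A_j}p_{jt}\,h_{jt}\big((x_i,w),(\theta_{kt})_{k\in A_j\setminus\{i\}}\big).$$

Let $\mathcal G$ be the convex hull of the functions $g^\theta$ over all scenarios. For $g\in\mathcal G$ and $\rho_t=\prod_{s\ge t}(1+4q_s)\le e^{4M}$, set

$$(T_gv)_{it}(x_i)=\sum_{s\ge t}g_{is}(x_i,v_{i,s+1}),\qquad \|v\|^2=\sum_i\max_{t,x_i}\big(v_{it}(x_i)/\rho_t\big)^2.$$

Since $2\sum_{s\ge t}q_s\rho_{s+1}=(\rho_t-1)/2$, we have

$$\|T_gv-T_gv'\|\le\tfrac12\|v-v'\|. \tag{8}$$

Let $\varepsilon=C_1\sqrt{m\kappa\delta}$, where $C_1$ is a sufficiently large constant depending on $L$ and $M$. Let $\mathcal V$ be the set of regular tables $v$ such that $\|v-T_gv\|\le\varepsilon$ for some $g\in\mathcal G$.

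Now let $X_{it}$ be the states under an optimal policy and $\mathcal F_t$ the history before period $t$. Let $N_{it}$ count the requests that involve leg $i$ before period $t$. Define

$$\xi_{it}(v)=v_{i,t+1}(X_{i,t+1})-\mathbb E\{v_{i,t+1}(X_{i,t+1})\,|\,\mathcal F_t\},\qquad Z(v)=\sum_{t,i}\mathbf 1(N_{it}<\kappa)\,\xi_{it}(v).$$

These expressions are computed for deterministic $v$. On each sample path, they are linear functions of $v$.

**Lemma 3.** *We have $V\le U+\mathbb E\sup_{v\in\mathcal V}Z(v)+Cm\delta$.*

*Proof.* Let $\bar r_t$ be the conditional expected revenue in period $t$ given $\mathcal F_t$. Identify a path with its collection of point masses. By (2) and summation by parts, on every sample path and for all tables $v$ simultaneously,

$$\sum_t\bar r_t\le F(X,v)+\sum_{t,i}\xi_{it}(v).$$

Let $\hat X$ be obtained from $X$ by freezing each leg after its $\kappa$th request, and let $N_i=N_{i,\tau+1}$. For regular $v$, changing the path of one leg changes $F$ by at most $C$. Also, $\sum_t|\xi_{it}(v)|\le C(N_i+1)$. Thus, for regular $v$,

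$$\sum_t\bar r_t\le F(\hat X,v)+Z(v)+C\sum_i(N_i+1)\mathbf 1(N_i\ge\kappa).$$

On each path, take $v$ from Lemma 1 with $\mu=\hat X$. Then $F(\hat X,v)\le U$ by (5). In view of (7), it remains to show that $v\in\mathcal V$.

By the definition of a flow, the $\nu_{kt}$ are the marginals of a Markov chain that moves in period $t$ with probability at most $q_t$. Draw $\lambda$ uniformly from $[0,1]$. Given $\lambda$, and independently over $k$, let $y_k$ be the path $\hat X_k$ with probability $\lambda$ and a path of this chain otherwise. Put $\theta_{kt}=(y_{kt},v_{k,t+1})$. Then (4) says that $v=T_gv$ for $g=\mathbb Eg^\theta$, although $\theta$ need not be a scenario.

Freeze each $y_k$ after its $\kappa$th change, and then replace each pair by its value in the first period of its block. The result is a scenario $\bar\theta=(\bar y,\bar w)$, so $\bar g=\mathbb Eg^{\bar\theta}$ belongs to $\mathcal G$. By (7) and the definition of the blocks,

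$$\sum_tq_t\big(\mathbb P\{y_{kt}\ne\bar y_{kt}\}+\|v_{k,t+1}-\bar w_{kt}\|_\infty\big)\le C\kappa\delta\quad\text{for every }k.$$

Hence the numbers $e_i=\sum_t\max_{x_i}|(g_{it}-\bar g_{it})(x_i,v_{i,t+1})|$ satisfy $\sum_ie_i\le Cm\kappa\delta$. They also satisfy $e_i\le C$. It follows that $\|v-T_{\bar g}v\|^2\le\sum_ie_i^2\le\varepsilon^2$. ∎

### 3.2 Reduction to a Gaussian Width

Build a binary tree of intervals by repeatedly halving the list of blocks. Its depth is at most $C\kappa$. Every final segment of blocks is a disjoint union of at most $C\kappa$ of its intervals.

Fix a table $\hat v$ with entries in $[-B,B]$. For each leg $i$, state $x_i$ and interval $I$ in the tree, put

$$\Phi_{i,x_i,I}(g)=\sum_{t\in I}g_{it}(x_i,\hat v_{i,t+1}).$$

The *Gaussian width* of a set $\mathcal K$ of vectors is $\mathbb E\sup_{z\in\mathcal K}\langle\gamma,z\rangle$, where $\gamma$ has independent standard normal coordinates. Let $W$ be the supremum over $\hat v$ of the width of $\Phi(\mathcal G)$.

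We use two standard inequalities (Vershynin 2018, Chapters 7 and 8). Let $\mathcal N(R)$ be the number of Euclidean balls of radius $R$ needed to cover $\mathcal K$. Up to absolute constants, the width of $\mathcal K$ is at least $R\sqrt{\log\mathcal N(R)}$ for every $R$ (Sudakov). It is at most $\int_0^\infty\sqrt{\log\mathcal N(R)}\,dR$ (Dudley).

**Lemma 4.** *We have $\mathbb E\sup_{v\in\mathcal V}Z(v)\lesssim W+m\sqrt\delta$.*

*Proof.* We first show that every fixed table $v$ satisfies

$$\mathbb Ee^{Z(v)}\le e^{C\kappa\|v\|^2},\qquad|Z(v)|\le C\kappa\sqrt m\,\|v\|. \tag{9}$$

Let $Y_t=\sum_i\mathbf 1(N_{it}<\kappa)[v_{i,t+1}(X_{i,t+1})-v_{i,t+1}(X_{it})]$ and $D_t=Y_t-\mathbb E\{Y_t|\mathcal F_t\}$, so that $Z(v)=\sum_tD_t$. At most $L$ legs contribute to $Y_t$. Each leg contributes at most $\kappa$ times, and in period $t$ with conditional probability at most $q_t$. This gives the second bound in (9). It also shows that, on every path,

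$$\sum_t\big(D_t^2+\mathbb E\{D_t^2|\mathcal F_t\}\big)\le C\kappa\|v\|^2.$$

As in Bercu and Touati (2008), the inequality $e^{z-z^2/2}\le1+z+z^2/2$ implies

$$\mathbb E\exp\Big(Z(v)-\tfrac12\sum_t\big(D_t^2+\mathbb E\{D_t^2|\mathcal F_t\}\big)\Big)\le1.$$

The first bound in (9) follows.

Next we cover $\mathcal V$. The set $\{s:s\ge t\}$ consists of a final segment of blocks and a set of periods whose $q_s$ sum to less than $\delta$. Therefore

$$\|T_g\hat v-T_{g'}\hat v\|\le C\delta\sqrt m+C\kappa\|\Phi(g)-\Phi(g')\|_2.$$

The first term is at most $\varepsilon/2$. By Sudakov's inequality, for $R\ge8\varepsilon$, the set $\{T_g\hat v:g\in\mathcal G\}$ has a cover of radius $R/8$ whose size has logarithm $\lesssim W^2/R^2$.

Suppose that $v\in\mathcal V$ and $\|v-\hat v\|\le R$. By (8), $\|v-T_g\hat v\|\le\varepsilon+R/2$ for some $g\in\mathcal G$. So $v$ is within $3R/4$ of a center of that cover. Clipping the center to $[-B,B]$ does not increase its distance from $v$.

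Start from the zero table and iterate, with radii $R_n=(3/4)^nB\sqrt m$. Stop at the first $n$ with $R_n<8\varepsilon$, which takes at most $C\kappa$ steps. By summing a geometric series, we obtain covers of $\mathcal V$ of radius $R_n$ whose sizes have logarithm $\lesssim W^2/R_n^2$.

Write each $v\in\mathcal V$ as the sum of the differences between its successive centers, plus a remainder of norm at most $8\varepsilon$. The differences at step $n$ have norm at most $2R_n$. By (9) and linearity, the expected maximum of $Z$ over them is $\lesssim R_n\cdot W/R_n=W$. The remainder contributes at most $C\kappa\sqrt m\,\varepsilon\lesssim m\sqrt\delta$. ∎

Since $\beta\le1/2$, Proposition 1 follows once we show that $W\lesssim m\delta^\beta$. Taking a convex hull does not change the width. It therefore suffices to fix $\hat v$ and consider the vectors $\Phi(g^\theta)$.

### 3.3 General Requests

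Here we use the sampling argument that Katz and Trevisan (2000) introduced for locally decodable codes.

For $n\ge0$, approximate $w_{kt}$ by a sequence on the grid of mesh $2^{-n}$. Round it in the first period, and round it again whenever its distance from the current grid point exceeds $2^{1-n}$. This happens at most $C2^n$ times, always at the start of a block. Keep $y$ unchanged and call the result $\theta^n$.

The vector $\Phi(g^\theta)$ is the uniformly convergent sum of $\Phi(g^{\theta^0})$ and the differences $\Phi(g^{\theta^n})-\Phi(g^{\theta^{n-1}})$. After division by $C2^{-n}$, the $n$th term has coordinates of the form

$$\sum_{t\in I}\sum_{j:\,i\in A_j}p_{jt}\,\varphi_{i,x_i,j,t},\qquad|\varphi_{i,x_i,j,t}|\le1. \tag{10}$$

Each $\varphi_{i,x_i,j,t}$ is a fixed function of the *labels* $(\theta^n_k,\theta^{n-1}_k)$ of the legs $k\in A_j\setminus\{i\}$; for $n=0$ the label is $\theta_k^0$. A label is specified by the times and values of its changes. It therefore takes at most $e^\Lambda$ values, with $1\le\Lambda\lesssim(n+1)2^n$.

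Fix the labels and keep each leg independently with probability $\eta$. Multiply the summand $(j,t)$ in (10) by $\eta^{1-|A_j|}$ if all legs of $A_j\setminus\{i\}$ are kept, and by zero otherwise. This gives an unbiased estimate of the vector (10).

Two multipliers are independent unless their requests share a leg other than $i$, and their covariance lies in $[0,\eta^{1-L}]$. By (1), the variance of a coordinate is at most $\eta^{1-L}L\delta\sum_{t\in I}q_t$. The total variance is thus $\lesssim m\delta\eta^{1-L}$.

By Markov's inequality, some sample of at most $3\eta m$ legs has squared error $\lesssim m\delta\eta^{1-L}$. The estimate depends only on this sample and its labels, so there are at most $\exp(C\eta m(\Lambda+\log(e/\eta)))$ such estimates. The set of vectors (10) also has at most $e^{m\Lambda}$ elements and diameter $\lesssim\sqrt m$. Choosing $\eta$ to match the radius, we obtain

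$$\log\mathcal N(R)\lesssim m\Lambda\min\big\{1,(m\delta/R^2)^{1/(L-1)}\big\}.$$

Integrating up to the diameter, Dudley's inequality shows that this set has width $\lesssim m\sqrt\Lambda\,\delta^{1/(2L-2)}$. Width is subadditive and $\sum_n2^{-n}\sqrt{(n+1)2^n}$ is finite. Hence $W\lesssim m\delta^{1/(2L-2)}$, which proves Proposition 1 in the general case.

### 3.4 The Basic Problem

The better exponent comes from a bound for polynomials. Its proof adapts the tensor power method of Kerenidis and de Wolf (2004) and Briët and Gopi (2020), with a reweighting in the spirit of Hsieh, Kothari and Mohanty (2023). We work with symmetric tensors, which keeps the size of the network out of the logarithm.

**Lemma 5.** *Consider finitely many polynomials*
$$P_\alpha(z)=\sum_{\mathbf k\in\{1,\dots,D\}^{2d}}c_\alpha(\mathbf k)\,z_{k_1}\cdots z_{k_{2d}}.$$
*Assume that $a_\alpha:=\sum_{\mathbf k}|c_\alpha(\mathbf k)|\le1$ and $\sum_{\mathbf k:\,k_s=k}|c_\alpha(\mathbf k)|\le\delta$ for all $\alpha,s,k$. Let $\mathcal Z=\{z\in[-1,1]^D:\|z\|_2^2\le K\}$, where $K>0$. For every integer $\ell\ge\max\{d,K\delta^{1/d}\}$,*

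$$\mathbb E\sup_{z\in\mathcal Z}\sum_\alpha\gamma_\alpha P_\alpha(z)\le C_d\Big(\ell\,\log(e+eD/\ell)\sum_\alpha a_\alpha\Big)^{1/2},$$

*where $C_d$ depends only on $d$.*

*Proof.* For $z\in\mathcal Z$, define the unit vectors $\phi=K^{-1/2}(z,\sqrt{K-\|z\|_2^2})\in\mathbb R^{D+1}$ and $\psi=\phi^{\otimes\ell}$. For $k,l\le D$, let $E_{kl}=\frac K2(\mathbf e_k\mathbf e_l^\top+\mathbf e_l\mathbf e_k^\top)$. Then

$$\phi^\top E_{kl}\phi=z_kz_l,\qquad|\phi^\top E_{kl}E_{k'l'}\phi|\le K\,\mathbf 1(\{k,l\}\cap\{k',l'\}\ne\emptyset). \tag{11}$$

Let $\sigma$ be a uniformly random ordered list of $d$ distinct tensor positions. Let $E_{\mathbf k,\sigma}$ act as $E_{k_{2s-1}k_{2s}}$ in position $\sigma_s$ for $s=1,\dots,d$, and as the identity elsewhere. Define the symmetric matrix

$$H_\alpha=\mathbb E_\sigma\sum_{\mathbf k}c_\alpha(\mathbf k)E_{\mathbf k,\sigma}.$$

By (11), $\psi^\top H_\alpha\psi=P_\alpha(z)$.

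Expand $\psi^\top H_\alpha^2\psi$ using independent lists $\sigma$ and $\sigma'$. If the lists are disjoint, the sum over $\mathbf k,\mathbf k'$ is at most $a_\alpha^2\le a_\alpha$. Suppose that they share $r\ge1$ positions, which has probability at most $\binom dr(d/\ell)^r$. By (11), each term is then at most $K^r|c_\alpha(\mathbf k)c_\alpha(\mathbf k')|$. It vanishes unless the two index pairs at the first shared position intersect. The sum is therefore at most $4K^r\delta a_\alpha$. Since $(K/\ell)^r\le1/\delta$ for $r\le d$,

$$\psi^\top H_\alpha^2\psi\le C_d'\,a_\alpha .$$

Each $H_\alpha$ commutes with permutations of the positions. We may therefore restrict it to the space of symmetric tensors. This space contains every $\psi$ and has dimension $\binom{D+\ell}{\ell}\le(e+eD/\ell)^\ell$. Put

$$S=C_d'\sum_\alpha a_\alpha,\qquad\Gamma=I+S^{-1}\sum_\alpha H_\alpha^2,\qquad\tilde H_\alpha=\Gamma^{-1/2}H_\alpha\Gamma^{-1/2},$$

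where we may assume $S>0$. Since $\Gamma^{-1}\preceq I$, we have $\sum_\alpha\tilde H_\alpha^2\preceq SI$. Since $\psi^\top\Gamma\psi\le2$, every $z\in\mathcal Z$ satisfies

$$\sum_\alpha\gamma_\alpha P_\alpha(z)\le2\Big\|\sum_\alpha\gamma_\alpha\tilde H_\alpha\Big\|_{\rm op}.$$

For symmetric matrices of order $n$ with $\sum_\alpha\tilde H_\alpha^2\preceq SI$, the expectation of this operator norm is at most $\sqrt{2S\log(2n)}$ (Tropp 2015, Theorem 4.1.1). The lemma follows. ∎

We now bring $\Phi(g^\theta)$ into this form. For a leg with the pair $(y_k,w_k)$, let $b_k=w_k(y_k)-w_k(y_k-1)$ if $y_k\ge1$, and let $b_k=0$ otherwise. In the basic problem,

$$h_{jt}=\Big[r_j-\sum_{k\in A_j}b_k\Big]^+\prod_{k\in A_j}\mathbf 1(y_k\ge1).$$

The argument of $[\cdot]^+$ lies in a bounded interval. On it, $[\cdot]^+$ agrees with a continuous, piecewise linear, periodic function. The Fourier coefficient of this function at the $n$th frequency $n\omega$ is at most $C/(1+n^2)$ in absolute value. Taking real parts, we can write

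$$\Phi(g^\theta)=\sum_{n\in\mathbb Z}(1+n^2)^{-1}\Phi^n(\theta).$$

The summand $(j,t)$ in coordinate $(i,x_i,I)$ of $\Phi^n$ is $p_{jt}$ times a combination of at most $2^{L-1}$ products $\prod_{k\in A_j\setminus\{i\}}\chi_k(t)$. The coefficients are bounded by $C$ and do not depend on $\theta$. Each factor $\chi_k(t)$ is one of

$$\mathbf 1(y_{kt}\ge1)\cos(n\omega b_{kt}),\qquad\mathbf 1(y_{kt}\ge1)\sin(n\omega b_{kt}).$$

Summands with $|A_j|=1$ do not depend on $\theta$, so dropping them does not change the width.

Each such function $\chi$ is constant on blocks, is bounded by one, and has total variation at most $2\kappa+C|n|$. For an interval $I$ of the tree, let $2z_I$ be the value of $\chi$ at the start of $I$ minus its value at the start of the parent of $I$. At the root, let $2z_I=\chi(1)$. Then $\chi(t)=2\sum_{I\ni t}z_I$ and $|z_I|\le1$. The parents at a given depth are disjoint, so $\sum_I|z_I|\lesssim1+|n|$.

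Collect these variables for both functions and all legs, and give each leg one more variable that equals one. There are $D\le Cm/\delta$ variables. They satisfy $\|z\|_2^2\le K$ for some $K$ with $m\le K\lesssim m(1+|n|)$.

Let $d=\lfloor L/2\rfloor$, so that $2d\ge L-1$. Expand the products, and pad each monomial to degree $2d$ with the unit variable of a leg in $A_j\setminus\{i\}$. The summand $(j,t)$ then contributes coefficients of total absolute value $\lesssim p_{jt}$, and all its variables belong to legs in $A_j\setminus\{i\}$.

By (1), the coordinates of $\Phi^n$ satisfy the hypotheses of Lemma 5 after division by a common factor $C\kappa^C$. The expected connecting demand on a leg is at most $\min\{M,m\delta\}$, so $\sum_\alpha a_\alpha\lesssim m\min\{1,m\delta\}$. With $\ell=d+\lceil K\delta^{1/d}\rceil$, we have

$$D/\ell\le C/\delta^2,\qquad\ell\sum_\alpha a_\alpha\lesssim(1+|n|)\,m^2\delta^{1/d}.$$

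Lemma 5 now gives

$$W\lesssim m\,\delta^{1/(2d)}\sum_{n\in\mathbb Z}\frac{\sqrt{1+|n|}}{1+n^2}\lesssim m\,\delta^{1/(2d)}.$$

This completes the proof of Proposition 1. ∎

## 4 Lower Bounds on the Loss

Both constructions below rest on a mechanism that is familiar in nonconvex mean field control. The reduced load program has several optimal solutions, and a policy that observes the whole network chooses among them after seeing the early arrivals.

### 4.1 The Square Root Law

Take $m$ legs with one seat each, and three stages of $m$ periods. Each period brings one request:

- in stage 1, for a uniformly random leg at fare 1;
- in stage 2, for a uniformly random leg at a fare $f$, specified below;
- in stage 3, for a uniformly random pair of distinct legs at fare 1.

For large $m$, condition (1) holds with $L=2$, $M=4$ and $\delta=2/(m-1)$.

Let $G(y)=y^2/(1+2y)$ and $y^*=1/e$. On $[0,1]$, we have $G''>0$ and $0\le G'<1/2$. We let $f$ be the slope of the chord of $G$ between $y^*/e$ and $y^*$.

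**Proposition 2.** *There is an absolute constant $c_0>0$ such that, for all large $m$, every local policy in this problem earns at most $V-c_0m\sqrt\delta$. Moreover, $\tilde V\ge1.11\,V$.*

*Proof.* For the flow of a local policy, let $y_t=m^{-1}\sum_i\nu_{it}(1)$. In stages 1 and 2, the probability of a sale is $m(y_t-y_{t+1})\le y_t$. In stage 3, it is $\frac m2(y_t-y_{t+1})\le y_t^2+O(1/m)$. These hold with equality when all feasible requests are accepted.

By comparison with the equation $\dot y=-2y^2$, stage 3 started from $y$ earns at most $mG(y)+O(1)$. Stage 2 started from $y$ ends in $[y/e-O(1/m),y]$. By convexity, the last two stages earn at most

$$m\max\{G(y),\hat G(y)\}+O(1),\qquad\text{where }\hat G(y)=f(1-1/e)\,y+G(y/e).$$

The two values are attained, up to $O(1)$, by rejecting or accepting all feasible requests in stage 2 and accepting them all in stage 3.

Both functions are convex with slopes less than one. The difference $G(y)-\hat G(y)$ equals $(1-1/e)y$ times the excess over $f$ of the chord slope between $y/e$ and $y$. That slope has a positive derivative in $y$. Hence $G(y^*)=\hat G(y^*)$ and $G'(y^*)>\hat G'(y^*)$. Stage 1 ends at some $y\ge y^*-O(1/m)$ and earns $m(1-y)$, so (5) gives

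$$U\le m[1-y^*+G(y^*)]+O(1). \tag{12}$$

By Lemma 2, the same bound holds for the true revenue of every local policy.

Now accept all feasible requests in stage 1, observe the fraction $Y$ of unsold legs, and use the better of the two continuations. By Lemma 2 applied to the last two stages,

$$V\ge m\,\mathbb E\big[1-Y+\max\{G(Y),\hat G(Y)\}\big]-O(1).$$

We have $\mathbb EY=y^*+O(1/m)$. Also, $\sqrt m\,(Y-y^*)$ converges to a nondegenerate centered normal law, by the central limit theorem for the number of empty cells (Weiss 1958). Bounding $G$ and $\hat G$ from below by their tangents at $y^*$ shows that $V$ exceeds the right side of (12) by at least

$$m\,[G'(y^*)-\hat G'(y^*)]\;\mathbb E[Y-y^*]^+-O(1).$$

This is at least a positive constant times $\sqrt m$, which proves the first claim.

For the second claim, note that $\max_\mu F(\mu,v)$ is attained at point masses. It therefore dominates the same expression with each $\mu_t$ replaced by any joint law. Use the law under which all legs are unsold with probability $y_t$, and all are sold otherwise. Here $y_1=1$, and $y_{t+1}/y_t$ equals $1-1/m$, $1$ and $1-2/m$ in the three stages.

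Accepting in stages 1 and 3 and rejecting in stage 2 carries the marginals $y_t$ to $y_{t+1}$. The summation by parts behind (3) uses only these marginals, so

$$\tilde V\ge m\big[1-y^*+\tfrac12y^*(1-e^{-2})\big]-O(1)\ge0.791\,m$$

for large $m$. Proposition 1 and (12) give $V\le0.711\,m$ for large $m$. ∎

Thus the exponent $1/2$ in Proposition 1 is optimal for the basic problem with $L\le3$ and for the general problem with $L=2$.

### 4.2 Longer Itineraries

We do not know the optimal exponent in the remaining cases. For the general problem, it is tied to a question in coding theory.

Consider a code that maps messages in $\{-1,1\}^k$ to words in $\Sigma^N$, where $k\le N$. Call it *pairwise smooth* with $L-1\ge2$ queries if each message bit can be decoded without error from $L-1$ random positions, any two of which are independent and uniform.

**Proposition 3.** *Given such a code with $N\ge6L^2$, there is an instance of the general problem in which every local policy earns zero and $V\ge\sqrt{kN}/6$. It satisfies (1) with $m\le3N$, $\delta=2L^2/N$, and $M$ depending only on $L$ and $|\Sigma|$.*

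*Proof.* Use $N$ code legs, initially blank, and $k$ groups of $s=\lceil N/k\rceil$ signal legs, initially in state zero. There are three stages.

In each of the first $ks$ periods, a uniformly random signal leg receives a fresh uniform sign as its state. In each of the next $LN$ periods, we may write any symbol on a uniformly random code leg. These two stages earn nothing.

In each of the last $ks$ periods, a request involves a uniformly random signal leg and the code legs queried to decode the bit of its group. It changes no state. It pays the state of the signal leg times the decoded bit, or zero if a queried leg is blank.

Since $ks\le2N$, we have $\sum_tq_t\le1+3L$. Pairwise independence of the queries gives the stated value of $\delta$. Under a local policy, the code legs are independent of the signs, so the expected revenue is zero.

An unrestricted policy can write the encoding of the message formed by the signs of the $k$ group sums. A query avoids blank legs with probability at least $1-Le^{-L}\ge1/2$, independently of the signs. A sum of $n\le s$ independent signs has expected absolute value at least $\sqrt{n/3}\ge n/\sqrt{3s}$. The expected number of legs in a group that receive a sign is at least $(1-1/e)s$. Therefore

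$$V\ge\tfrac12k(1-1/e)\sqrt{s/3}\ge\sqrt{kN}/6.\qquad∎$$

The loss per leg in this instance is at least of order $\sqrt{k\delta}$. If Proposition 1 held for the general problem with $\beta=1/2$, then $k$ would be at most a power of $\log N$ for every such code over a fixed alphabet. We know of no comparable bound on codes for large $L$.

Reed–Muller codes give an unconditional consequence. Fix $d$ and a prime field with more than $2d+1$ elements. Encode $\binom nd$ signs as the coefficients of a homogeneous multilinear polynomial of degree $d$ in $n$ variables, and list all its values. Each coefficient is the value of the polynomial at a known point $a$. It can be recovered by interpolation from the points $a+\lambda z+\lambda^2z'$, for $2d+1$ distinct nonzero $\lambda$ and independent uniform vectors $z,z'$. These points are uniform and pairwise independent.

For $L=2d+2$, the loss per leg in the general problem can thus be as large as a constant times $\sqrt\delta\,\log^{d/2}(1/\delta)$. In particular, a square root law with a fixed power of the logarithm cannot hold for all $L$.
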